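\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\ee}{\mathfrak{e}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

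\title{Sharp rates for stochastic proximal and projection estimators in Banach spaces via radial dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of barycentric estimators of proximal points and metric projections for every nondegenerate Gaussian measure on a separable Banach space. This answers a question of Contador, P\'erez-Aros and Vilches. The main result gives the worst-case error over convex Lipschitz functions, up to universal constants and for every smoothing parameter $\delta$. In this formula the ambient dimension is replaced by a \emph{radial dimension}, the mean of an explicit one-dimensional measure. In Hilbert spaces we find the exact asymptotics, including the constant. The finite-dimensional rate $\sqrt\delta$ fails in every infinite-dimensional space, already for the projection of one point onto one convex set. For Wiener measure the sharp rate is $\delta^{1/3}$. Finally, the error is $o(\delta^{1/4})$ for every lower semicontinuous convex function for which the estimator is defined, and no better rate holds in general.
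\end{abstract}

\section{Introduction}

Since the work of Moreau \cite{Moreau}, proximal mappings and metric projections have been studied in Hilbert spaces of arbitrary dimension. Many problems in which they are used, such as optimal control and inverse problems, have a function as the unknown. A method for approximating them should therefore come with error bounds that survive the refinement of a discretization.

When only values of the objective $f$ are available, one can approximate $\prox_{\lambda f}(x)$ by the barycenter
\begin{equation}\label{eq:est}
m_\delta(x;f):=\frac{\E\big[Ye^{-f(Y)/\delta}\big]}{\E\big[e^{-f(Y)/\delta}\big]},\qquad Y:=x+\sqrt{\lambda\delta}\,Z,
\end{equation}
where $Z$ is a centered Gaussian vector. For $\lambda=1$ and the indicator of a closed convex set $C$, this is the projection estimator $p_\delta(x):=\E[Y\mid Y\in C]$. In $\R^n$, with $Z$ standard, the estimator was developed by Osher, Heaton and Wu Fung \cite{OHF} and by Tibshirani et al.\ \cite{TFHO}. Algorithms built on it are analyzed in \cite{DCF,NLMV}. For convex $f$ its error is at most $\sqrt{n\lambda\delta}$ \cite{DL}. Morales, P\'erez-Aros and Vilches \cite{MPV} proved the bound $\sqrt{n\delta/\mu}$ for $\rho$-weakly convex $f$, where $\mu=1/\lambda-\rho$. Contador, P\'erez-Aros and Vilches \cite{CPV} then replaced $\sqrt n$ by the optimal constant $\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$.

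That constant is equivalent to $\sqrt n$, so these bounds are lost as $n\to\infty$. The paper \cite{CPV} ends by asking for their counterpart in infinite-dimensional Hilbert spaces or in specific Banach spaces. We answer the question in all separable Banach spaces.

The standard Gaussian vector of an infinite-dimensional Hilbert space $(H,|\cdot|)$ takes its values in a larger Banach space $(X,\|\cdot\|)$. Conversely, every Gaussian vector $Z$ in $X$ is the standard Gaussian vector of its Cameron--Martin space $H$. Formula \eqref{eq:est} makes sense in this setting, and it approximates the proximal point for the norm of $H$. We show that its error is governed by
\begin{equation}\label{eq:D}
D(\ell):=\ell\,\frac{\E\big[\|Z\|e^{-\ell\|Z\|}\big]}{\E\big[e^{-\ell\|Z\|}\big]},\qquad \ell>0,
\end{equation}
which we call the radial dimension. It increases to $\dim X$ as $\ell\to\infty$. If $\varsigma$ is the norm of the embedding $H\subset X$, then, with universal implied constants,
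\begin{equation}\label{eq:main}
\sup_{\substack{f\text{ convex}\\ L\text{-Lipschitz on }X}}|m_\delta(x;f)-\prox_{\lambda f}(x)|\ \asymp\ \min\Big\{\sqrt{\lambda\delta\big(1+D(L\sqrt{\lambda/\delta})\big)},\ \lambda L\varsigma\Big\}.
\end{equation}
The second term is the trivial bound on the length of a proximal step.

The closest earlier results in infinite dimensions concern dominating points of open convex sets \cite{EK,Kuelbs} and the associated conditional laws of large numbers \cite{KM,Meda}. Rates for these laws are studied in \cite{KM}. For sets with interior, an upper bound $O(\delta^{1/4})$ can be extracted from the representation formula of \cite{EK} by Csisz\'ar's entropy method \cite{Csiszar}, and we do not claim that bound as new. More generally, one can bound the barycenter through the normalizing constant in \eqref{eq:est}. This route gives no lower bound, and it loses a logarithmic factor even in $\R^n$. The logarithm is present in the normalizing constant itself, as the optimal vanishing viscosity rates of \cite{CD} show. Our proof of \eqref{eq:main} estimates instead the total variance that the weight $e^{-f/\delta}$ removes from the Gaussian measure.

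\subsection*{Our contributions}

\begin{itemize}
\item We prove an abstract comparison theorem: among potentials with a given Lipschitz constant, a multiple of the norm removes the most variance, up to universal constants (Theorem~\ref{thm:deficit}).
\item We prove \eqref{eq:main}. In infinite dimensions, the upper and lower bounds differ by a factor of at most $\sqrt3+o(1)$ as $\delta\downarrow0$. The upper bound extends to weakly convex Lipschitz functions (Theorem~\ref{thm:main}).
\item When $X$ is an infinite-dimensional Hilbert space, we compute the worst-case error up to a factor $1+o(1)$, for every covariance operator (Theorem~\ref{thm:hilbert}). For Brownian motion in $L^2(0,1)$ it is equivalent to $(3/\pi^2)^{1/6}(L\lambda^2\delta)^{1/3}$.
\item We show that $\sqrt{\delta D(\delta^{-1/2})}$ is the sharp rate for projections onto closed convex sets with interior. In each infinite-dimensional space, a single set attains it along a sequence $\delta_k\downarrow0$ (Theorems~\ref{thm:interior} and~\ref{thm:single}).
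\item We prove the rate $o(\delta^{1/4})$ with no continuity or interiority assumption, and show that it cannot be improved (Theorem~\ref{thm:universal}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and lists the results we quote. Section~\ref{sec:dim} studies the radial dimension, and Section~\ref{sec:deficit} contains the comparison theorem. Sections~\ref{sec:banach} and~\ref{sec:hilbert} treat Lipschitz objectives in Banach and Hilbert spaces. Section~\ref{sec:proj} deals with projections and the universal rate. Some open questions close the paper.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $(X,\|\cdot\|)$ be a nonzero real separable Banach space with dual $(X^*,\|\cdot\|_*)$. Let $\gamma$ be a centered Gaussian measure on $X$ with full support, and let $Z\sim\gamma$. Balls and Lipschitz constants refer to $\|\cdot\|$ unless we say otherwise. The facts in the next two paragraphs are standard; see \cite{Bogachev}.

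The Cameron--Martin norm is the lower semicontinuous (lsc) function on $X$ given by
\begin{equation}\label{eq:CM}
\tfrac12|z|^2=\sup_{\xi\in X^*}\big\{\xi(z)-\tfrac12\E[\xi(Z)^2]\big\}.
\end{equation}
The set $H:=\{z:|z|<\infty\}$ is a Hilbert space, with inner product $\langle\cdot,\cdot\rangle$. It is dense in $X$, and its closed balls are compact in $X$. Put $\varsigma^2:=\max_{\|\xi\|_*\le1}\E[\xi(Z)^2]$.

We fix functionals $\xi_i\in X^*$ such that the $\xi_i(Z)$ are independent standard normal variables and the vectors $e_i:=\E[\xi_i(Z)Z]$ form an orthonormal basis of $H$. Then $\xi_i=\langle e_i,\cdot\rangle$ on $H$. We take $\xi_1$ proportional to a maximizer in the definition of $\varsigma$, so that
\begin{equation}\label{eq:chain}
\varsigma|\xi_1(z)|\le\|z\|\le\varsigma|z|\qquad\text{for all }z\in X.
\end{equation}
Let $P_nz:=\sum_{i\le n}\xi_i(z)e_i$ and $H_n:=P_nX$. The vectors $P_nZ$ and $Z-P_nZ$ are independent, and $P_nZ\to Z$ almost surely. By Fernique's theorem, $\sup_n\|P_nZ\|$ has a Gaussian tail.

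For $f\colon X\to\R\cup\{+\infty\}$ and $\lambda>0$, set
\[
\prox_{\lambda f}(x):=\argmin_{y\in x+H}\Big\{f(y)+\frac1{2\lambda}|y-x|^2\Big\},
\]
and denote the minimum value by $\operatorname{e}_\lambda f(x)$. When $f$ is the indicator of $C$, we write $\proj_C(x)$. We call $f$ \emph{$\rho$-weakly convex} if $h\mapsto f(x+h)+\frac\rho2|h|^2$ is convex on $H$ for every $x$. If such an $f$ is lsc, $\lambda\rho<1$, and $\dom f$ meets $x+H$, then the minimizer exists and is unique.

For a potential $V$, let $\gamma_V$ be the probability measure proportional to $e^{-V}\gamma$. We write $\E_V$ for expectation with respect to $W\sim\gamma_V$, and put
\[
\mm(V):=\E_V[W],\qquad \pp(V):=\prox_V(0),\qquad \ee(V):=\operatorname{e}_1V(0).
\]
The substitution $V(w):=f(x+\sqrt{\lambda\delta}\,w)/\delta$ removes all parameters:
\begin{equation}\label{eq:scale}
m_\delta(x;f)-\prox_{\lambda f}(x)=\sqrt{\lambda\delta}\,\big(\mm(V)-\pp(V)\big).
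\end{equation}
The function $f$ is $L$-Lipschitz if and only if $V$ is $\ell$-Lipschitz with $\ell=L\sqrt{\lambda/\delta}$. It is $\rho$-weakly convex if and only if $V$ is $\lambda\rho$-weakly convex.

We quote four results about the standard Gaussian measure $\gamma$ on $\R^n$.
\begin{enumerate}
\item[(F1)] If $K$ is convex and $K=-K$, then $s\mapsto\gamma(e^sK)$ is log-concave on $\R$. This is the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}.
\item[(F2)] If $K$ is a convex body, the Brenier map from $\gamma$ to $\gamma(\cdot\mid K)$ is the gradient of a convex function and is a Euclidean contraction. This is Caffarelli's theorem \cite{Caffarelli}.
\item[(F3)] If $V$ is convex, the covariance matrix of $\gamma_V$ is at most $I$ (Brascamp and Lieb \cite{BL}; see \cite[Lemma~2.1]{CPV} for nonsmooth $V$).
\item[(F4)] If $V$ is convex and Lipschitz and $Q$ is a convex quadratic function, then $|\mm(V)-\mm(Q)|^2\le\E_Q|\nabla V-\nabla Q|^2$. Indeed, by the transport and logarithmic Sobolev inequalities for $\gamma_V$, the right-hand side bounds the squared Wasserstein distance between $\gamma_Q$ and $\gamma_V$ \cite{OV}.
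\end{enumerate}
By approximation with $P_nZ$, (F3) gives $\Var_V(\xi_1)\le1$ for every convex Lipschitz $V$ on $X$.

The following lemma reduces our upper bounds to Lipschitz potentials in finite dimensions.

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item[(i)] Let $V$ be Lipschitz and $\theta$-weakly convex, with $\theta<1$. Let $m_n$, $p_n$ and $D_n$ be the quantities $\mm$, $\pp$ and \eqref{eq:D} for the space $(H_n,\|\cdot\|)$, the vector $P_nZ$ and the restriction of $V$. Then $D_n\to D$ pointwise, and $|\mm(V)-\pp(V)|\le\liminf_n|m_n-p_n|$.
\item[(ii)] Let $V$ be lsc and convex, with $\operatorname{int}\dom V\ne\emptyset$. Put $V_k(w):=\inf_u\{V(w-u)+k\|u\|\}$. Then $\ee(V_k)\to\ee(V)$, and $|\mm(V)-\pp(V)|\le\liminf_k|\mm(V_k)-\pp(V_k)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J:=V+\frac12|\cdot|^2$ and $p:=\pp(V)$. Since $|\cdot|$ is lsc, the two inequalities follow once the means and the minimizers are shown to converge in $X$.

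(i): Dominated convergence gives $D_n\to D$ and $m_n\to\mm(V)$. As $J$ is continuous and $(1-\theta)$-strongly convex on $H$,
\[
\tfrac{1-\theta}2|p_n-p|^2\le J(p_n)-J(p)\le J(P_np)-J(p)\to0.
\]

(ii): The function $V$ has a continuous affine minorant. Hence, for large $k$, the $V_k$ are finite, convex and Lipschitz, and they increase to $V$. Dominated convergence gives $\mm(V_k)\to\mm(V)$. Since $\ee(V_k)\le\ee(V)<\infty$, the points $\pp(V_k)$ are bounded in $H$, hence relatively compact in $X$. Any cluster point $\bar p$ satisfies $V_j(\bar p)+\frac12|\bar p|^2\le\lim_k\ee(V_k)\le\ee(V)$ for all large $j$. Letting $j\to\infty$ gives $\bar p=p$ and $\lim_k\ee(V_k)=\ee(V)$.
\end{proof}

\section{Radial Dimension Framework}\label{sec:dim}

This section collects the properties of the quantity \eqref{eq:D}. Our extremal examples ignore finitely many directions of $X$, so we define it for seminorms as well.

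\begin{definition}
For a continuous seminorm $q$ on $X$ and $\ell>0$, let
\[
\psi_q(\ell):=-\log\E\big[e^{-\ell q(Z)}\big],\qquad D_q(\ell):=\ell\psi_q'(\ell)=\E_{\ell q}[\ell q(W)].
\]
We call $D_q$ the \emph{radial dimension} of $q$. The subscript is omitted when $q=\|\cdot\|$.
\end{definition}

The basic monotonicity property comes from the (B)-theorem.

\begin{lemma}\label{lem:mono}
The function $D_q$ is nondecreasing, and $\Var_{\ell q}(\ell q)\le D_q(\ell)$. The ratio $D_q(\ell)/\ell$ is nonincreasing, is at most $\E[q(Z)]$, and tends to $0$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
With $F(r):=\PP(q(Z)\le r)$ we have
\[
\E\big[e^{-e^tq(Z)}\big]=\int_\R F(e^{s-t})\,e^{s-e^s}\,ds.
\]
In finite dimensions, (F1) shows that this is a convolution of log-concave functions, and so it is log-concave in $t$. Log-concavity passes to the limit along $P_nZ\to Z$. Thus $t\mapsto\psi_q(e^t)$ is convex. At $e^t=\ell$, its first derivative is $D_q(\ell)$ and its second derivative is $D_q(\ell)-\Var_{\ell q}(\ell q)$. This proves the first two claims. Finally, $\psi_q$ is concave by H\"older's inequality, and $\psi_q'$ decreases from $\E[q(Z)]$ to $\operatorname{ess\,inf}q(Z)=0$.
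\end{proof}

The next proposition explains the name, and shows that finitely many directions contribute little.

\begin{proposition}\label{prop:stable}
\begin{enumerate}
\item[(i)] $D(\ell)\uparrow\dim X$ as $\ell\to\infty$.
\item[(ii)] If $\dim X=\infty$ and $q_N(z):=\min_{u\in H_N}\|z-u\|$, then $\liminf_{\ell\to\infty}D_{q_N}(\ell)/D(\ell)\ge1$ for every $N\ge1$.
\item[(iii)] If $q(z):=\|z-P_1z\|$, then $D(\ell)\le4(1+D_q(\ell))$ for every $\ell>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a finite $N\le\dim X$ and $\eta\in(0,1)$. We claim that, for some constant $K$ and all $\ell\ge1$,
\begin{equation}\label{eq:psi}
\psi_{q_N}((1-\eta)\ell)-K\le\psi(\ell)-N\log\ell\le\psi_{q_N}(\ell)+K.
\end{equation}
Choose $c$ with $|P_Nz|\le c\|z\|$ on $X$. For $w\in\ker P_N$ and $u\in H_N$,
\[
\|w+u\|\ge(1-\eta)q_N(w)+\eta|u|/c.
\]
Since $\E[e^{-\eta\ell|P_NZ|/c}]=O(\ell^{-N})$, independence gives the first inequality in \eqref{eq:psi}. For the second, let $u_w\in H_N$ satisfy $\|w+u_w\|=q_N(w)$, so that $|u_w|\le c\,q_N(w)$. If $q_N(w)\le1$, then
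\[
\E\big[e^{-\ell\|w+P_NZ\|}\big]\ge e^{-\ell q_N(w)-\varsigma}\,\PP\big(|P_NZ-u_w|\le1/\ell\big)\ge c'\ell^{-N}e^{-\ell q_N(w)},
\]
with $c'>0$ independent of $w$ and $\ell$. Two nonincreasing functions of $q_N(Z)$ are positively correlated, so
\[
\E\big[e^{-\ell q_N(Z)};\,q_N(Z)\le1\big]\ge\PP(q_N(Z)\le1)\,\E\big[e^{-\ell q_N(Z)}\big].
\]
Integrating over $w=Z-P_NZ$ completes the proof of \eqref{eq:psi}.

(i): Since $D$ is monotone, $\lim D(\ell)=\lim\psi(\ell)/\log\ell$. By \eqref{eq:psi}, this limit is at least $N$. It equals $N$ when $N=\dim X$, because then $q_N=0$.

(ii): Put $\beta:=1+\sqrt\eta$ and $K':=2K+N\log\beta$. By Lemma~\ref{lem:mono} and \eqref{eq:psi},
\begin{align*}
D(\ell)\log\beta&\le\psi(\beta\ell)-\psi(\ell)\le\psi_{q_N}(\beta\ell)-\psi_{q_N}((1-\eta)\ell)+K'\\
&\le\beta D_{q_N}(\ell)\log\frac\beta{1-\eta}+K'.
\end{align*}
Divide by $D(\ell)$, let $\ell\to\infty$, and then let $\eta\downarrow0$.

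(iii): By \eqref{eq:chain}, the norm $\tilde q:=q+\varsigma|\xi_1|$ satisfies $\|\cdot\|\le\tilde q\le3\|\cdot\|$. Hence $\psi(\ell)\le\psi_{\tilde q}(\ell)\le\psi(3\ell)$, and
\[
\tfrac12D(\ell)\le\psi(\ell)-\psi(\ell/2)\le\psi_{\tilde q}(\ell)-\psi_{\tilde q}(\ell/6)\le D_{\tilde q}(\ell)\log6.
\]
By independence, $D_{\tilde q}=D_q+D_{\varsigma|\xi_1|}$. The last term is at most $1$, by (i) in dimension one.
\end{proof}

\section{Abstract Variance Deficit Bound}\label{sec:deficit}

We now prove the comparison theorem behind the upper bounds. Until Proposition~\ref{prop:upper}, we take $X=H=\R^n$. Thus $\gamma$ is the standard Gaussian measure, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is an arbitrary norm.

Let $V$ be Lipschitz and $m:=\mm(V)$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E_V[\nabla V]=-m,\qquad \E_V\big[\partial_iV(W)(W_i-m_i)\big]=1-\Var_V(W_i).
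\end{equation}
We define the \emph{variance deficit} of $V$ by
\[
\Delta(V):=n-\E_V|W-m|^2=\E_V\langle\nabla V(W),W-m\rangle.
\]
By symmetry and Euler's identity, $\Delta(\ell\|\cdot\|)=D(\ell)$. For every $p\in\R^n$, \eqref{eq:ibp} gives
\begin{equation}\label{eq:identity}
\Delta(V)-|m-p|^2=\E_V\langle\nabla V(W)+p,\,W-p\rangle.
\end{equation}
If $V$ is convex and $p=\pp(V)$, then $-p\in\partial V(p)$, and the integrand is nonnegative. Therefore
\begin{equation}\label{eq:meanmode}
|\mm(V)-\pp(V)|^2\le\Delta(V)\qquad\text{for convex }V.
\end{equation}
This is the second-moment estimate of \cite{DL,MPV}, with the variance term retained. The task is to bound $\Delta(V)$ without reference to $n$.

\begin{theorem}\label{thm:deficit}
Let $V\colon\R^n\to\R$ be Lipschitz, not necessarily convex, and let $\ell>0$. There is a coupling of $W\sim\gamma_V$ and $W'\sim\gamma_{\ell\|\cdot\|}$ such that
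\[
\Delta(V)+\E|W-\mm(V)-W'|^2\le D(\ell)+\frac{2(1+D(\ell))}{\ell}\,\E_V\|\nabla V\|_*.
\]
In particular, $\Delta(V)\le3\Delta(\ell\|\cdot\|)+2$ whenever $V$ is $\ell$-Lipschitz.
\end{theorem}

The proof compares two decompositions of the same Gaussian vector. The first comes from the synchronous coupling of Langevin diffusions, a standard device; see \cite{KMP} for a closely related use.

\begin{lemma}\label{lem:langevin}
There is a coupling of $Z\sim\gamma$ and $W\sim\gamma_V$ with $\E\|Z-W\|_*\le\E_V\|\nabla V\|_*$.
\end{lemma}

\begin{proof}
Assume first that $\nabla V$ is Lipschitz. Consider the stationary solutions of
\[
dZ_t=-Z_t\,dt+\sqrt2\,dB_t,\qquad dW_t=-(W_t+\nabla V(W_t))\,dt+\sqrt2\,dB_t,
\]
driven by the same Brownian motion. Their laws are $\gamma$ and $\gamma_V$, and
\[
Z_t-W_t=e^{-t}(Z_0-W_0)+\int_0^te^{s-t}\nabla V(W_s)\,ds.
\]
Hence $\limsup_{t\to\infty}\E\|Z_t-W_t\|_*\le\E_V\|\nabla V\|_*$. Any weak limit point of the laws of $(Z_t,W_t)$ is a suitable coupling. For general $V$, the mollifications of $V$ converge uniformly, and their gradients converge boundedly almost everywhere. A second weak limit gives the result.
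\end{proof}

The second decomposition splits $Z$ into a part that is small for $\|\cdot\|$ and a part that is small for $|\cdot|$.

\begin{lemma}\label{lem:split}
Let $R$ be independent of $Z$, with density proportional to $e^{-\ell r}\,\PP(\|Z\|\le r)$ on $(0,\infty)$. There is a function $W'$ of $(R,Z)$ such that
\[
W'\sim\gamma_{\ell\|\cdot\|},\qquad\|W'\|\le R,\qquad\E[R]=\frac{1+D(\ell)}\ell,\qquad\E|Z-W'|^2\le D(\ell).
\]
\end{lemma}

\begin{proof}
Let $T_r$ be the Brenier map from $\gamma$ to $\gamma(\cdot\mid\|\cdot\|\le r)$. It depends continuously on $r$, by stability of optimal maps. Put $W':=T_R(Z)$. The law of $(W',R)$ is proportional to $e^{-\ell r}\mathbf 1_{\{\|w\|\le r\}}\,\gamma(dw)\,dr$. Thus $W'\sim\gamma_{\ell\|\cdot\|}$, and $R-\|W'\|$ is exponential with mean $1/\ell$. This proves the first three claims.

By (F2), $0\preceq\nabla T_r\preceq I$ almost everywhere. By symmetry, $\E[T_r(Z)]=0$. The Gaussian Poincar\'e inequality and integration by parts give
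\[
\E|T_r(Z)|^2\le\E\tr\big(\nabla T_r(Z)^2\big)\le\E\tr\nabla T_r(Z)=\E\langle Z,T_r(Z)\rangle.
\]
Hence $\E|Z-T_r(Z)|^2\le n-\E|T_r(Z)|^2$. Averaging over $r$ yields
\[
\E|Z-W'|^2\le n-\E|W'|^2=\Delta(\ell\|\cdot\|)=D(\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deficit}]
Take $(Z,W)$ from Lemma~\ref{lem:langevin}. Take $R$ and $W'$ from Lemma~\ref{lem:split}, with $R$ independent of $(Z,W)$. Put $U:=Z-(W-m)$ and $U':=Z-W'$. Then
\[
\Delta(V)=\E|Z|^2-\E|Z-U|^2=2\E\langle W',U\rangle+\E|U'|^2-\E|U'-U|^2.
\]
Here $U'-U=W-m-W'$ and $\E|U'|^2\le D(\ell)$. Since $\E[W']=0$, independence gives
\[
\E\langle W',U\rangle=\E\langle W',Z-W\rangle\le\E\big[R\,\|Z-W\|_*\big]\le\frac{1+D(\ell)}\ell\,\E_V\|\nabla V\|_*.\qedhere
\]
\end{proof}

We return to a general space $X$ and deduce three bounds for the distance between the mean and the minimizer.

\begin{proposition}\label{prop:upper}
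Write $m:=\mm(V)$ and $p:=\pp(V)$.
\begin{enumerate}
\item[(i)] If $V$ is convex and $\ell$-Lipschitz, then $|m-p|^2\le\min\{3D(\ell)+2,\,4\ell^2\varsigma^2\}$.
\item[(ii)] If $V$ is $\ell$-Lipschitz and $\theta$-weakly convex, with $0\le\theta<1$, then $(1-\theta)|m-p|^2\le6D(\ell)+2$.
\item[(iii)] Let $V$ be lsc and convex, with $V\le M$ on the ball of center $c\in H$ and radius $r>0$. Let $A>M+\frac12|c|^2-\ee(V)$ and $\ell:=A/r$. If $4(1+D(\ell))<A$, then $|m-p|^2\le6D(\ell)+4$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:approx}, we may assume that $V$ is Lipschitz and $X=\R^n$. In (iii), the strict inequalities persist under both approximations. On $H_n$ one replaces $c$ by $P_nc$ and $M$ by $M+o(1)$, while $\ee(V)$ can only increase. Write $D:=D(\ell)$ and $\Delta:=\Delta(V)$.

(i): The first bound follows from \eqref{eq:meanmode} and Theorem~\ref{thm:deficit}. For the second, subgradients of $V$ have Euclidean norm at most $\ell\varsigma$. Hence so do $-m=\E_V[\nabla V]$ and $-p\in\partial V(p)$.

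(ii): Use the coupling of Theorem~\ref{thm:deficit}, and set $h:=W-p-W'$. Weak convexity at $W$ and at $p$ gives
\begin{align*}
V(p+W')&\ge V(W)-\langle\nabla V(W),h\rangle-\tfrac\theta2|h|^2,\\
V(W-W')&\ge V(p)-\langle p,h\rangle-\tfrac\theta2|h|^2.
\end{align*}
Adding these and using the Lipschitz bound, we get $\langle\nabla V(W)+p,h\rangle\ge-2\ell\|W'\|-\theta|h|^2$. Moreover, $\E\langle\nabla V(W)+p,W'\rangle\ge-\ell\,\E\|W'\|=-D$. Thus \eqref{eq:identity} yields
\[
\Delta-|m-p|^2\ge-3D-\theta\,\E|h|^2=-3D-\theta|m-p|^2-\theta\,\E|W-m-W'|^2.
\]
By Theorem~\ref{thm:deficit}, $(1-\theta)|m-p|^2\le3D+(3D+2)$.

(iii): Maximizing the subgradient inequality over the ball gives
\[
V(W)+\langle\nabla V(W),c-W\rangle+r\|\nabla V(W)\|_*\le M.
\]
Take expectations, and use \eqref{eq:ibp} and Jensen's inequality:
\[
r\,\E_V\|\nabla V\|_*\le M-V(m)+\langle m,c-m\rangle+\Delta\le M+\tfrac12|c|^2-\big(V(m)+\tfrac12|m|^2\big)+\Delta\le A+\Delta.
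\]
Theorem~\ref{thm:deficit} now gives $\Delta\le D+2(1+D)(1+\Delta/A)\le3D+2+\Delta/2$. The claim follows from \eqref{eq:meanmode}.
\end{proof}

\section{Sharp Convergence Rate in Banach Spaces}\label{sec:banach}

In this section we show that the bound of Proposition~\ref{prop:upper}(i) has the correct order for every Gaussian measure and at every scale. Fix $\lambda,L>0$, and define the worst-case error
\[
\mathcal E(\delta):=\sup\big\{|m_\delta(x;f)-\prox_{\lambda f}(x)|:\ x\in X,\ f\colon X\to\R\text{ convex and $L$-Lipschitz}\big\}.
\]

\begin{theorem}\label{thm:main}
Let $\ell:=L\sqrt{\lambda/\delta}$.
\begin{enumerate}
\item[(i)] For every $\delta>0$,
\[
\frac1{65}\le\frac{\mathcal E(\delta)}{\min\big\{\sqrt{\lambda\delta(1+D(\ell))},\ \lambda L\varsigma\big\}}\le2.
\]
\item[(ii)] If $\dim X=\infty$, then
\[
1\le\liminf_{\delta\downarrow0}\frac{\mathcal E(\delta)^2}{\lambda\delta D(\ell)}\le\limsup_{\delta\downarrow0}\frac{\mathcal E(\delta)^2}{\lambda\delta D(\ell)}\le3.
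\]
\item[(iii)] If $f$ is $L$-Lipschitz and $\rho$-weakly convex, with $\rho\ge0$ and $\mu:=1/\lambda-\rho>0$, then for all $x$ and $\delta$,
\[
|m_\delta(x;f)-\prox_{\lambda f}(x)|^2\le\frac{(6D(\ell)+2)\,\delta}\mu.
\]
\end{enumerate}
\end{theorem}

The lower bounds use a Lipschitz version of the circular cones of \cite{MPV,CPV}. In those papers the aperture tends to zero. Here it has to be matched to the radial dimension.

\begin{lemma}\label{lem:cone}
Let $S$ be a continuous seminorm with $S(e_1)=0$. Let $d:=D_S(1)$ and $0<a\le\sqrt d$. Then the convex function $V:=(S-a\xi_1)_+$ satisfies
\[
\pp(V)=0,\qquad \xi_1(\mm(V))\ge a\big(1-(2/d)^{1/3}\big).
\]
\end{lemma}

\begin{proof}
Since $V\ge0=V(0)$, we have $\pp(V)=0$. Under $\gamma$, the variables $S$ and $\xi_1$ are independent. Integration by parts in $\xi_1$ gives
\[
b:=\xi_1(\mm(V))=a(1-u),\qquad\text{where }u:=\gamma_V(S\le a\xi_1).
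\]
Given $\xi_1=t$, the weight $e^{-(S-at)_+}$ equals $e^{at}e^{-S}$ on $\{S>at\}$, and is at most $e^{at}e^{-S}$ elsewhere. Therefore $\gamma_V(S\le at\mid\xi_1=t)\le\gamma_S(S\le at)$.

Let $\tilde S$ have the law of $S$ under $\gamma_S$. Let $T$ be independent of $\tilde S$, with the law of $\xi_1$ under $\gamma_V$. We have just shown that $u\le\PP(\tilde S-aT\le0)$. The mean of $\tilde S-aT$ is $d-a^2(1-u)\ge du$. Its variance is at most $d+a^2\le2d$, by Lemma~\ref{lem:mono} and (F3). If $u>0$, Chebyshev's inequality gives $u\le2d/(du)^2$. Hence $u^3\le2/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assertion (iii) and the upper bounds follow from \eqref{eq:scale} and Proposition~\ref{prop:upper}. For the lower bounds, we construct convex $\ell$-Lipschitz potentials $V$ with $\pp(V)=0$ and estimate $b:=\xi_1(\mm(V))\le|\mm(V)|$.

(i): Put $G:=\min\{1+D(\ell),\ell^2\varsigma^2\}$. We need $b^2\ge G/65^2$.

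Suppose that $D(\ell)\ge260$. The seminorm $S(z):=\frac\ell4\|z-P_1z\|$ is $\frac\ell2$-Lipschitz. By Lemma~\ref{lem:mono} and Proposition~\ref{prop:stable}(iii),
\[
d:=D_S(1)\ge\frac{D(\ell)-4}{16}\ge\max\Big\{16,\ \frac{1+D(\ell)}{17}\Big\}.
\]
Take $a:=\min\{\sqrt d,\ell\varsigma/2\}$. By \eqref{eq:chain}, the potential of Lemma~\ref{lem:cone} is $\ell$-Lipschitz. That lemma gives $b^2\ge a^2/4\ge G/68$.

Suppose that $D(\ell)<260$. Take $V:=a(-\xi_1)_+$ with $a:=\min\{1,\ell\varsigma\}$. Integration by parts gives
\[
b=a\,\gamma_V(\xi_1<0)\ge a\,\E\big[e^{\xi_1(Z)};\,\xi_1(Z)<0\big]\ge a/4.
\]
Hence $b^2\ge G/(16\cdot261)\ge G/65^2$.

(ii): Fix $\eta\in(0,1)$ and any $N\ge1$. Apply Lemma~\ref{lem:cone} with
\begin{equation}\label{eq:hump}
S:=(1-\eta)\ell q_N,\qquad a^2:=d=D_{q_N}((1-\eta)\ell).
\end{equation}
Since $a^2\le\ell\,\E\|Z\|$, the potential is $\ell$-Lipschitz for large $\ell$. Lemma~\ref{lem:mono} and Proposition~\ref{prop:stable} give $d\ge(1-\eta-o(1))D(\ell)\to\infty$. Therefore
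\begin{equation}\label{eq:humpbound}
b\ge\sqrt{(1-\eta-o(1))D(\ell)}\qquad\text{as }\ell\to\infty.
\end{equation}
Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}[Choice of norm for the error]
All lower bounds in this paper are proved for the coordinate $\xi_1$ of the error, and all upper bounds for its Cameron--Martin norm. By \eqref{eq:chain}, the results remain true, with the same constants, if the error is measured by $\|\cdot\|/\varsigma$.
\end{remark}

The radial dimension can often be computed from small ball probabilities.

\begin{example}\label{ex:wiener}
Let $Z$ be Brownian motion, and let $X$ be the space of continuous functions on $[0,1]$ that vanish at $0$, with the uniform norm. Then $|h|^2=\int_0^1h'(t)^2\,dt$. The classical estimate $-\log\PP(\|Z\|\le r)\sim\pi^2/(8r^2)$ and Laplace's method give $\psi(\ell)\sim\frac32(\pi\ell/2)^{2/3}$; see \cite{LS}. Since $\psi'$ is monotone, $D(\ell)\sim(\pi\ell/2)^{2/3}$. Thus, as $\delta\downarrow0$,
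\[
1-o(1)\le\frac{\mathcal E(\delta)}{(\pi L\lambda^2\delta/2)^{1/3}}\le\sqrt3+o(1).
\]
\end{example}

\begin{remark}[Finite dimensions]
If $\dim X=n$, then $D\le n$, and Theorem~\ref{thm:main} recovers the order $\sqrt{n\delta/\mu}$ of \cite{MPV,CPV}. It can be much smaller. For a standard Gaussian vector and the maximum norm, Lemma~\ref{lem:mono} gives $D(\ell)\le\ell\sqrt{2\log(2n)}$.
\end{remark}

\section{Exact Constant in Hilbert Spaces}\label{sec:hilbert}

When $X$ is a Hilbert space, the factor $3$ in Theorem~\ref{thm:main}(ii) can be removed. Assume that $\dim X=\infty$, and let $\kappa_1\ge\kappa_2\ge\dots>0$ be the eigenvalues of the covariance operator of $Z$. We take the $e_i$ along its eigenvectors. Then $\|z\|^2=\sum_i\kappa_i\xi_i(z)^2$, each $P_n$ has norm one, and the dual norm on $H_n=\R^n$ is given by $\|y\|_*^2=\sum_iy_i^2/\kappa_i$. Define
\begin{equation}\label{eq:Pi}
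\Pi(\ell):=\sup\Big\{\sum_i(1-\tau_i):\ \tau_i\in(0,1],\ \ \sum_i\frac{(1-\tau_i)^2}{\kappa_i\tau_i}\le\ell^2\Big\}.
\end{equation}
This problem has an explicit solution. Maximizing the Lagrangian term by term gives
\begin{equation}\label{eq:tau}
\tau_i=\sqrt{\frac k{k+\kappa_i}},\qquad\text{where $k>0$ solves}\quad k\ell^2=\sum_i\frac{\tau_i(1-\tau_i)}{1+\tau_i}.
\end{equation}
The last equation says that the constraint is active. It has a unique solution, because the constraint sum decreases continuously from $\infty$ to $0$ as $k$ increases.

The next result is analogous in form to Pinsker's theorem on minimax estimation over ellipsoids \cite{Pinsker}.

\begin{theorem}\label{thm:hilbert}
Let $X$ be an infinite-dimensional Hilbert space, and let $\ell:=L\sqrt{\lambda/\delta}$. Then $\mathcal E(\delta)^2\le\lambda\delta\,\Pi(\ell)$ for every $\delta>0$, and
\[
\lim_{\delta\downarrow0}\frac{\mathcal E(\delta)^2}{\lambda\delta\,\Pi(\ell)}=1.
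\]
\end{theorem}

\begin{proof}
\emph{Step 1 (upper bound).} Let $V$ be convex and $\ell$-Lipschitz on $H_n$, and put $\tau_i:=\Var_V(W_i)\in(0,1]$. By \eqref{eq:ibp} and the Cauchy--Schwarz inequality, $(1-\tau_i)^2\le\tau_i\,\E_V[(\partial_iV)^2]$. Since $\|\nabla V\|_*\le\ell$, the sequence $(\tau_i)$, extended by ones, is feasible in \eqref{eq:Pi}. Thus $\Delta(V)\le\Pi(\ell)$. The upper bound follows from \eqref{eq:meanmode}, Lemma~\ref{lem:approx} and \eqref{eq:scale}.

\smallskip\noindent
\emph{Step 2 (a regular feasible sequence).} Fix $\eta\in(0,1)$ and write $\Pi:=\Pi(\ell)$. Limits are taken as $\ell\to\infty$. We have $\Pi\to\infty$, since for each $n$ the choice $\tau_1=\dots=\tau_n=\frac12$, followed by ones, is eventually feasible. The Cauchy--Schwarz inequality gives $\Pi\le\ell(\sum_i\kappa_i)^{1/2}$.

Increasing any $\tau_i$ within $(0,1]$ decreases its term in the constraint. We may therefore start from a feasible sequence of value at least $\Pi-1$ with $\tau_i=1$ for all $i>n$, for some $n$. Set $\tau_1=1$. Set $\tau_i=1$ also for the at most $\sqrt\Pi$ indices whose term exceeds $\ell^2/\sqrt\Pi$. Finally, replace each $\tau_i$ by $\max\{\tau_i,\eta\}$. The resulting sequence is feasible and satisfies
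\[
\tau_1=1,\qquad\tau_i\ge\eta,\qquad\frac{(1-\tau_i)^2}{\kappa_i\tau_i}\le\frac{\ell^2}{\sqrt\Pi},\qquad d:=\sum_i(1-\tau_i)\ge(1-\eta-o(1))\Pi.
\]

\smallskip\noindent
\emph{Step 3 (the potential).} We work on $H_n=\R^n$. Let $\Lambda$ be the diagonal matrix with entries $1/\tau_i-1\in[0,1/\eta]$. Put $a:=\sqrt{(1-\eta)d}$ and
\[
R(w):=\langle\Lambda w,w\rangle^{1/2},\qquad Q(w):=\tfrac12R(w)^2-aw_1,\qquad V_0(w):=\big(\sqrt d\,R(w)-aw_1\big)_+.
\]
Then $\gamma_Q$ is the Gaussian measure with mean $ae_1$ and independent coordinates of variances $\tau_i$. Define
\[
V(w):=\inf_{u\in\R^n}\big\{V_0(w-u)+(1+\eta)\ell\|u\|\big\}.
\]
This is the largest $(1+\eta)\ell$-Lipschitz minorant of $V_0$. It is convex, and $V\ge0=V(0)$. It also inherits the Euclidean Lipschitz bound of $V_0$, so $|\nabla V|\le\sqrt{d/\eta}+a$.

\smallskip\noindent
\emph{Step 4 (comparison with $\gamma_Q$).} Let $W\sim\gamma_Q$ and $R:=R(W)$. The variable $R^2$ has mean $d$ and variance $2\sum_i(1-\tau_i)^2\le2d$. By Step~2, the variable $\|\Lambda W\|_*^2$ has mean at most $\ell^2$ and variance at most $2\ell^4/\sqrt\Pi$. Moreover, $aW_1/d\to1-\eta$ in probability, and $\|ae_1\|_*=O(\sqrt\ell)$. Hence there is an event $\Omega$, of probability tending to one, on which
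\[
V_0(W)>0,\qquad\nabla V_0(W)=\frac{\sqrt d}R\,\Lambda W-ae_1,\qquad\|\nabla V_0(W)\|_*\le(1+\eta)\ell.
\]
On $\Omega$, the tangent affine function of $V_0$ at $W$ is a $(1+\eta)\ell$-Lipschitz minorant of $V_0$. The function $V$ lies between the two, so $\nabla V(W)=\nabla V_0(W)$. Since $|\Lambda W|^2\le R^2/\eta$,
\[
\E\big[|\nabla V-\nabla Q|^2;\,\Omega\big]\le\frac{\E[(\sqrt d-R)^2]}\eta\le\frac{\E[(d-R^2)^2]}{\eta d}\le\frac2\eta.
\]
Off $\Omega$ we use $|\nabla V-\nabla Q|\le(\sqrt d+R)/\sqrt\eta+2a$ and $\E[R^4]\le d^2+2d$. By the Cauchy--Schwarz inequality, the contribution of the complement of $\Omega$ is $o(d)$. Thus (F4) gives $|\mm(V)-ae_1|=o(\sqrt d)$.

\smallskip\noindent
\emph{Step 5 (conclusion).} The potential $V\circ P_n$ is convex and $(1+\eta)\ell$-Lipschitz on $X$. It has the same mean as $V$, and $\pp(V\circ P_n)=0$. By Steps~2 and~4, the square of the first coordinate of this mean is at least $((1-\eta)^2-o(1))\Pi(\ell)$. Dividing each $1-\tau_i$ by $1+\eta$ in \eqref{eq:Pi} shows that $\Pi(\ell)\ge\Pi((1+\eta)\ell)/(1+\eta)$. Hence the lower limit of the ratio in the theorem is at least $(1-\eta)^2/(1+\eta)$. Let $\eta\downarrow0$.
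\end{proof}

Formula \eqref{eq:tau} makes the rate easy to evaluate.

\begin{example}
Suppose that $\kappa_i\asymp i^{-2\alpha}$ with $\alpha>\frac12$. Both $\Pi$ and $k\ell^2$ are then of order $k^{-1/(2\alpha)}$. Hence $\Pi(\ell)\asymp\ell^{2/(2\alpha+1)}$ and $\mathcal E(\delta)\asymp\delta^{\alpha/(2\alpha+1)}$. Every exponent in $(\frac14,\frac12)$ occurs in this way.

For Brownian motion in $L^2(0,1)$, we have $\kappa_i=\pi^{-2}(i-\frac12)^{-2}$. The sums are Riemann sums of mesh $\pi\sqrt k$ for the function $\tau(u)=u/\sqrt{1+u^2}$, and
\[
\int_0^\infty(1-\tau)\,du=1,\qquad\int_0^\infty\frac{\tau(1-\tau)}{1+\tau}\,du=\frac13.
\]
Thus $\Pi\sim1/(\pi\sqrt k)$ and $k\ell^2\sim\Pi/3$. It follows that $\Pi(\ell)^3\sim3\ell^2/\pi^2$, and so
\[
\mathcal E(\delta)\sim(3/\pi^2)^{1/6}(L\lambda^2\delta)^{1/3}.
\]
\end{example}

\section{Projection Estimators and the Universal Rate}\label{sec:proj}

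We now allow $f$ to take the value $+\infty$, which includes projections. We also keep the objective fixed as $\delta\downarrow0$, whereas the extremal functions above depend on $\delta$.

\subsection{Domains with Nonempty Interior}

The first result uses the interiority assumption of \cite{MPV,CPV}. An lsc convex function on a Banach space is continuous on the interior of its domain. Since $H$ is dense, the ball in the following statement therefore exists whenever $\operatorname{int}\dom f\ne\emptyset$.

\begin{theorem}\label{thm:interior}
Let $f$ be proper, lsc and convex, with $f\le M$ on a ball of center $c\in x+H$ and radius $r>0$. Fix $A>M+\frac1{2\lambda}|c-x|^2-\operatorname{e}_\lambda f(x)$, and put $\ell:=(A/r)\sqrt{\lambda/\delta}$. Then
\[
|m_\delta(x;f)-\prox_{\lambda f}(x)|^2\le\lambda\delta\,(6D(\ell)+4)
\]
whenever $4\delta(1+D(\ell))<A$, and this condition holds for all small $\delta$. In particular, for every closed convex set $C$ with nonempty interior and every $x\in X$,
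\[
|p_\delta(x)-\proj_C(x)|=O\Big(\sqrt{\delta D(\delta^{-1/2})}\Big).
\]
\end{theorem}

\begin{proof}
Under the substitution \eqref{eq:scale}, $A$ becomes $A/\delta$ and $r$ becomes $r/\sqrt{\lambda\delta}$. The bound is then Proposition~\ref{prop:upper}(iii). The other claims follow from Lemma~\ref{lem:mono}, which gives $D(\ell)\le\ell\,\E\|Z\|$ and $D(t\ell)\le\max\{1,t\}D(\ell)$.
\end{proof}

This rate is attained by a single function and by a single set. We build them by superposing cones at widely separated scales.

\begin{theorem}\label{thm:single}
Let $\dim X=\infty$ and $\lambda=1$. There are a convex $1$-Lipschitz function $g$ and a closed convex set $C$ with nonempty interior such that
\[
\limsup_{\delta\downarrow0}\frac{|m_\delta(0;g)-\prox_g(0)|}{\sqrt{\delta D(\delta^{-1/2})}}\ge1,\qquad
\limsup_{\delta\downarrow0}\frac{|p_\delta(0)-\proj_C(0)|}{\sqrt{\delta D(\delta^{-1/2})}}\ge1.
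\]
In particular, neither error is $O(\sqrt\delta)$.
\end{theorem}

\begin{proof}
Write $s:=\sqrt\delta$. Let $\mathcal G$ be the class of nonnegative convex $1$-Lipschitz functions that vanish at $0$ and are invariant under translation along $e_2$. For $g\in\mathcal G$ we have $\prox_g(0)=0$. Put
\[
b_s(g):=\xi_1\big(\mm(g(s\,\cdot)/s^2)\big)=\xi_1(m_\delta(0;g))/s.
\]
For fixed $s$, dominated convergence shows that $b_s$ is continuous along pointwise convergent sequences in $\mathcal G$.

\smallskip\noindent
\emph{Step 1 (the function).} We construct numbers $s_k\in(0,1/k)$ and functions $0=g_0\le g_1\le\cdots$ in $\mathcal G$, each vanishing near $0$, such that
\begin{equation}\label{eq:induction}
b_{s_j}(g_k)>(1-1/j)\sqrt{D(1/s_j)}\qquad\text{for }1\le j\le k.
\end{equation}
Suppose that $g_{k-1}$ has been constructed and vanishes on the ball of center $0$ and radius $r$. Let $\eta:=1/(2k)$ and $N\ge2$. Let $a$ be given by \eqref{eq:hump} with $\ell=1/s$, and put
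\[
h:=\big((1-\eta)q_N-sa\,\xi_1\big)_+,\qquad\tilde g:=\max\{g_{k-1},h\}.
\]
We have $sa\le\sqrt{s\,\E\|Z\|}$ for every $N$, so $h\in\mathcal G$ for small $s$. Also $q_N\downarrow0$ pointwise, because $\bigcup_NH_N$ is dense in $X$. Hence $\tilde g\to g_{k-1}$ pointwise as $N\to\infty$ and $s\to0$. We can therefore fix $N$ so that $\tilde g$ satisfies the inequalities \eqref{eq:induction} with $j<k$ for all small $s$.

With this $N$, \eqref{eq:humpbound} gives $b_s(h)\ge\sqrt{(1-\eta-o(1))D(1/s)}$ as $s\downarrow0$. The weights $e^{-h(sZ)/s^2}$ and $e^{-\tilde g(sZ)/s^2}$ lie in $[0,1]$ and differ only when $\|Z\|>r/s$. Hence the numerators of $b_s(h)$ and $b_s(\tilde g)$ differ by $O(e^{-c/s^2})$ for some $c>0$, and so do the denominators. The numerators are bounded by $1$, and Jensen's inequality gives $\E[e^{-h(sZ)/s^2}]\ge e^{-\E\|Z\|/s}$. It follows that $b_s(\tilde g)-b_s(h)\to0$.

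Thus, for a sufficiently small $s=s_k$, the function $\tilde g$ satisfies all $k$ inequalities \eqref{eq:induction}. So does $g_k:=\max\{g_{k-1},h-\varepsilon\}$ for small $\varepsilon>0$, and $g_k$ vanishes near $0$. This completes the induction. The limit $g:=\sup_kg_k$ belongs to $\mathcal G$ and satisfies $b_{s_j}(g)\ge(1-1/j)\sqrt{D(1/s_j)}$ for every $j$.

\smallskip\noindent
\emph{Step 2 (the set).} Let $C:=\{z:\xi_2(z)\ge1+g(z)\}$. This set is closed and convex, and $2e_2$ is an interior point. Since $e_2\in C$ and $\xi_2\ge1$ on $C$, we have $\proj_C(0)=e_2$.

Put $V:=g(s\,\cdot)/s^2$. Then $sZ\in C$ if and only if $\xi_2(Z)\ge1/s+sV(Z)$. The variable $\xi_2(Z)$ is independent of $(\xi_1(Z),V(Z))$. Write its tail as $\PP(\xi_2(Z)\ge u)=e^{-u^2/2}\varrho(u)$, where $\varrho$ is decreasing and $\varrho(u)\asymp1/u$ for $u\ge1$. Integrating out $\xi_2(Z)$ gives
\[
\frac{\xi_1(p_\delta(0))}s=\frac{\E_V[\xi_1\chi]}{\E_V[\chi]},\qquad\chi:=e^{-(sV)^2/2}\,\frac{\varrho(1/s+sV)}{\varrho(1/s)}\in(0,1].
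\]
We have $\E_V[sV]\le\E[sV(Z)]\le\E\|Z\|$. By Markov's inequality, $sV\le2\E\|Z\|$ with $\gamma_V$-probability at least $\frac12$. Hence $\E_V[\chi]\ge c_0>0$, uniformly for $s\le1$. Since $\Var_V(\xi_1)\le1$,
\[
\Big|\frac{\xi_1(p_\delta(0))}s-b_s(g)\Big|=\frac{\big|\E_V[(\xi_1-b_s(g))\chi]\big|}{\E_V[\chi]}\le\frac1{c_0}.
\]
As $\xi_1(e_2)=0$ and $D(1/s_j)\to\infty$, the claim for $C$ follows from Step~1.
\end{proof}

By Example~\ref{ex:wiener}, the sharp rate for projections with Brownian perturbations, onto sets with interior in the uniform norm, is therefore $\delta^{1/3}$.

\subsection{Arbitrary Convex Objectives}

In infinite dimensions, a convex set of positive Gaussian measure may have empty interior; it may even be compact. The last theorem only assumes that the denominator in \eqref{eq:est} is positive for one value of $\delta$. Its proof combines the entropy method with monotonicity along rays, the mechanism behind the radial dominance principle of \cite{CPV}.

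\begin{theorem}\label{thm:universal}
\begin{enumerate}
\item[(i)] Let $f$ be proper, lsc and convex, and suppose that $\PP(x+\sqrt{\lambda\delta_0}\,Z\in\dom f)>0$ for some $\delta_0>0$. Then $\prox_{\lambda f}(x)$ exists, $m_\delta(x;f)$ is defined for $\delta\le\delta_0$, and
\[
|m_\delta(x;f)-\prox_{\lambda f}(x)|=o(\delta^{1/4})\qquad\text{as }\delta\downarrow0.
\]
\item[(ii)] Let $\omega(\delta)>0$ tend to $0$ as $\delta\downarrow0$. There are a Gaussian measure on a separable Hilbert space and a closed convex set $C$ with nonempty interior such that
\[
\limsup_{\delta\downarrow0}\frac{|p_\delta(0)-\proj_C(0)|}{\omega(\delta)\,\delta^{1/4}}=\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): We may take $x=0$ and $\lambda=1$. Put $s:=\sqrt\delta$ and $s_0:=\sqrt{\delta_0}$. Let $\nu$ be a probability measure with bounded density with respect to $\gamma$, and let $b$ be its mean. The variational inequality for relative entropy gives $\xi(b)\le\KL(\nu\,|\,\gamma)+\frac12\E[\xi(Z)^2]$ for $\xi\in X^*$. By \eqref{eq:CM},
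\begin{equation}\label{eq:entropy}
|b|^2\le2\KL(\nu\,|\,\gamma)<\infty.
\end{equation}
Apply this to $\gamma$ conditioned on a sublevel set of $f(s_0\,\cdot)$ of positive measure. That set is closed and convex, so it contains the mean. Hence $\dom f$ meets $H$, and $p:=\prox_f(0)$ exists. Its optimality condition is
\begin{equation}\label{eq:opt}
f(p+h)-f(p)+\langle p,h\rangle\ge0\qquad\text{for all }h\in H.
\end{equation}

Let $\hat p:=\sum_i\langle p,e_i\rangle\xi_i\in L^2(\gamma)$, and define
\[
G_s(z):=\frac{f(p+sz)-f(p)}s+\hat p(z).
\]
By convexity, $G_s$ is nondecreasing in $s$. By the Cameron--Martin theorem, $G_{s_0}$ is finite with positive probability, and hence so is $G_s$ for $s\le s_0$. For such $s$, the same theorem shows that $m_\delta(0;f)$ is defined and
\[
m_\delta(0;f)=p+s\,\mm(G_s/s).
\]

We claim that $G_s\ge0$ almost surely. Otherwise, let $b\in H$ be the mean of $\nu:=\gamma(\cdot\mid G_s<0)$. Then $\int\hat p\,d\nu=\langle p,b\rangle$, and Jensen's inequality gives $f(p+sb)-f(p)+s\langle p,b\rangle<0$. This contradicts \eqref{eq:opt}.

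Consequently, the numbers $\beta_s:=\operatorname{ess\,inf}G_s$ decrease to a finite limit $\beta\ge0$ as $s\downarrow0$. For $s\le t\le s_0$,
\[
s\KL(\gamma_{G_s/s}\,|\,\gamma)=-s\log\E\big[e^{-G_s(Z)/s}\big]-\E_{G_s/s}[G_s]\le-s\log\E\big[e^{-G_t(Z)/s}\big]-\beta.
\]
As $s\downarrow0$, the right-hand side tends to $\beta_t-\beta$, which is arbitrarily small for small $t$. Thus the relative entropy is $o(1/s)$. By \eqref{eq:entropy}, $|m_\delta(0;f)-p|^2=o(s)$.

(ii): Choose integers $8\le n_1<n_2<\cdots$ such that $\omega(\ell^{-2})\le2^{-k}$ for $\ell\ge n_k/8$. Let the covariance operator have $n_k$ eigenvalues equal to $4^{-k}/n_k$, for each $k\ge1$. Then $\E\|Z\|\le1$, so the density of $\gamma_{\ell\|\cdot\|}$ with respect to $\gamma$ is at most $e^\ell$. Chernoff's bound gives
\[
\PP\big(\|Z\|\le2^{-k-1}\big)\le\PP\big(\chi^2_{n_k}\le n_k/4\big)\le e^{-n_k/4}.
\]
For $1\le\ell\le n_k/8$, it follows that $\gamma_{\ell\|\cdot\|}(\|W\|\le2^{-k-1})\le e^{-\ell}\le\frac12$. Hence $D(\ell)/\ell\ge2^{-k-2}$ in this range. If $\ell=\delta^{-1/2}$ lies in $[n_k/8,n_{k+1}/8]$, we obtain
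\[
\frac{\sqrt{\delta D(\ell)}}{\omega(\delta)\,\delta^{1/4}}=\frac{\sqrt{D(\ell)/\ell}}{\omega(\delta)}\ge2^{(k-3)/2}.
\]
The left-hand side therefore tends to infinity as $\delta\downarrow0$. The set of Theorem~\ref{thm:single} has the required property.
\end{proof}

\section{Conclusions and Future Perspectives}

For every Gaussian measure on a separable Banach space, the worst-case error of the barycentric estimator over convex Lipschitz objectives is determined, up to universal constants, by the radial dimension and the norm $\varsigma$ of the embedding. The radial dimension also gives the sharp rate for projections onto convex sets with interior. It is bounded exactly when the space is finite-dimensional, and this is the only case in which the rate $\sqrt\delta$ holds for all such sets. The rate that holds in all spaces and for all convex objectives is $o(\delta^{1/4})$.

Some questions remain. Outside Hilbert spaces, Theorem~\ref{thm:main}(ii) locates the asymptotic constant only within a factor $\sqrt3$, and we do not know its value for Brownian motion with the uniform norm. Our bound for weakly convex objectives requires Lipschitz continuity, and we have not shown that its dependence on $\mu$ is optimal. Finally, all our results concern the exact expectation \eqref{eq:est}. The cost of evaluating it by sampling in infinite dimensions is a separate problem.

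\end{document}
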